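\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ew}{\mathtt{EW}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A Simple Proof of the Edgeworth Composition Bound\\ for Gaussian Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy of $n$ composed algorithms is described by a trade-off function. Zheng, Dong,
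Long, and Su approximate this function using Edgeworth expansions of degree two, and show
that the error is $O(n^{-3/2})$ when the type I error stays away from $0$ and $1$. Their
argument rests on the classical Edgeworth theorem and on its counterpart for quantiles. We
give a short proof that assumes neither. When the composed mechanism is fixed, Markov's
inequality and a Gaussian tail bound already make the error exponentially small. When the
mechanism changes with $n$, we compare the exact and approximate curves at a common
threshold. This removes quantiles from the problem, and the rest follows from Taylor's
theorem and Fourier inversion, without Esseen's smoothing inequality. The proof needs no
symmetry, works for every degree, and applies to the Laplace mechanism and to noisy
stochastic gradient descent.
\end{abstract}

\section{Introduction}

Every analysis of a sensitive dataset reveals something about the people in it, and these
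losses add up. Differential privacy \cite{DMNS06} makes the loss precise, but finding the
optimal guarantee for a composition of private algorithms is computationally hard in
general \cite{MV16}. In the framework of $f$-differential privacy ($f$-DP) \cite{DRS22},
the guarantee is the curve relating the two errors of a hypothesis test, and a central limit
theorem (CLT) approximates the composed curve by a Gaussian one \cite{DRS22,BDLS20}.

Zheng, Dong, Long, and Su \cite{ZDLS20} refine the CLT with the Edgeworth expansion. Their
main theoretical result \cite[Section 3.2]{ZDLS20} concerns a symmetric composed trade-off
function $f$ whose log-likelihood ratios are iid, with tails light enough for the expansion
to be valid under both hypotheses. It states that the degree-$2$ approximation $f_\ew$ obeys
\begin{equation}\label{eq:claim}
f_\ew(\alpha)=f(\alpha)+O(n^{-3/2})
\qquad\text{for $\alpha$ bounded away from $0$ and $1$.}
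\end{equation}
The derivation is a brief chain of substitutions with two substantial inputs. One is the
Edgeworth theorem for distribution functions, whose standard proof goes through Esseen's
smoothing inequality \cite[Chapter XVI]{Fel71}. The other is a matching estimate for
quantiles. This leads to the question:
\begin{center}
\emph{How much of this machinery does the composition bound really need?}
\end{center}

Later work does not appear to shorten the argument. The Edgeworth accountant \cite{WGZ22}
provides finite-sample bounds for the dual curve $\delta(\eps)$. Stein's method yields the
expansion with one correction term, at greater length and under an assumption stronger than
Cram\'er's condition \cite{FL22}. A recent streamlined account of the Fourier route to the
Berry--Esseen theorem \cite{Ver26} still constructs a band-limited kernel and analyzes the
error near its maximum.

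The statement \eqref{eq:claim} can be read in two ways: the common law of the log-likelihood
ratios may be fixed, or it may change with $n$, as it does in the experiments of
\cite{ZDLS20}. We prove it under both readings. The proof has the following features.
\begin{itemize}
\item For a fixed law, no limit theorem is used. Both $f$ and $f_\ew$ are exponentially small
in the range in question. This takes a few lines and needs only the moments that define
$f_\ew$.

\item For a changing law, where the curves need not be small, no quantile is estimated. An
elementary inequality passes from distribution functions to trade-off functions, whether or
not there are atoms and whether or not $f$ is symmetric.

\item The required Edgeworth estimate is proved in full. Averaging on one side of a point
takes the place of Esseen's inequality.
\end{itemize}

The ingredients have precedents. The decay of $f$ for a fixed law is the Chernoff bound
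\cite{Che52}; see also \cite[Proposition D.2]{DRS22}. Comparison at a common threshold is
closest to \cite[Lemma 1]{HK22}, which bounds the L\'evy distance between ROC curves built
from genuine distribution functions. Related transfers appear in \cite[Theorem 3.4]{DRS22}
and \cite[Section 3.1]{WGZ22}. Our Edgeworth estimate is a quantitative form of Cram\'er's
theorem and is not a new result. Expanding the characteristic function in $n^{-1/2}$ is
standard \cite{BR76}. One-sided averaging goes back at least to Cram\'er \cite{Cra37} and is
routine in Stein's method \cite[Lemma 7.1]{Ver26}. Our contribution is to show that these
elementary devices suffice for \eqref{eq:claim}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the theorem and
contains its entire proof. The other sections are complements. Section~\ref{sec:small}
treats very small type I errors. Section~\ref{sec:examples} checks the hypotheses for the
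examples of \cite{ZDLS20}, and shows that light tails alone are not enough for a changing
law.

\section{Preliminaries on $f$-Differential Privacy}\label{sec:prelim}

\paragraph{Trade-off function.}
Let $P$ and $Q$ be the output distributions of a mechanism on two neighboring datasets. A
test is a measurable function $\psi$ with values in $[0,1]$, and the trade-off function is
\[
T(P,Q)(\alpha)=\inf\{1-\E_Q\psi:\ \E_P\psi\le\alpha\}.
\]
We assume throughout that $P\ne Q$ and that $L=\log(\diff Q/\diff P)$ is finite, with finite
variance, under both distributions. Without this, $f_\ew$ is not defined. Write
$m,\sigma^2$ for the mean and variance of $L$ under $P$, and $\tilde m,\tilde\sigma^2$ for
those under $Q$. Since $L$ is not constant and $\E_Pe^{L}=\E_Qe^{-L}=1$, Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
m<0<\tilde m,\qquad \beta:=\E_Pe^{L/2}=\E_Qe^{-L/2}<1.
\end{equation}

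\paragraph{Composition.}
The guarantee after $n$ compositions is $f=T(P^n,Q^n)$. The subscripts $P$ and $Q$ will also
refer to these product measures, whose log-likelihood ratio is $T_n=\sum_{i=1}^nL(x_i)$. A
threshold $y$ for $T_n$ has the two standardizations
\[
h(y)=\frac{y-nm}{\sigma\sqrt n},\qquad
\tilde h(y)=\frac{y-n\tilde m}{\tilde\sigma\sqrt n}.
\]
Let $F_n$ be the cumulative distribution function (CDF) of $h(T_n)$ under $P$, and $\Ft_n$
that of $\tilde h(T_n)$ under $Q$.

\paragraph{Optimal tests.}
Let $\psi_y$ be a test equal to $1$ on $\{T_n>y\}$ and to $0$ on $\{T_n<y\}$. Every test
$\psi$ satisfies $(\psi_y-\psi)(e^{T_n}-e^y)\ge0$, so
$\E_Q(\psi_y-\psi)\ge e^y\,\E_P(\psi_y-\psi)$. Thus $\psi_y$ is optimal at its own level,
which is the Neyman--Pearson lemma. Taking $\psi_y=\one\{T_n>y\}$ gives
\begin{equation}\label{eq:np}
f\big(1-F_n(h(y))\big)=\Ft_n(\tilde h(y))\qquad\text{for every }y\in\R.
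\end{equation}

\section{Edgeworth Approximation}\label{sec:main}

Fix a degree $k\ge0$; the case relevant to \eqref{eq:claim} is $k=2$. Let $X$ have the law of
$(L-m)/\sigma$ under $P$, and let $\widetilde X$ have the law of
$(L-\tilde m)/\tilde\sigma$ under $Q$. Assume that both have $k+2$ finite moments. With
$\kappa_r$ the cumulants of $X$, define polynomials $R_j$ and the Edgeworth expansion
$F_\ew$ by
\begin{equation}\label{eq:defEW}
\exp\bigg(\sum_{j=1}^k\frac{\kappa_{j+2}\,z^{j+2}}{(j+2)!}\,\tau^j\bigg)
=\sum_{j\ge0}R_j(z)\tau^j,
\qquad
F_\ew(h)=\sum_{j=0}^kn^{-j/2}R_j\Big(-\frac{\diff}{\diff h}\Big)\Phi(h).
\end{equation}
Here $\Phi$ is the standard normal CDF, whose density we denote by $\phi$. For $k=2$,
\[
F_\ew(h)=\Phi(h)-\phi(h)\bigg[\frac{\kappa_3(h^2-1)}{6\sqrt n}
+\frac{\kappa_4(h^3-3h)}{24n}+\frac{\kappa_3^2(h^5-10h^3+15h)}{72n}\bigg].
\]
In general, $F_\ew-\Phi$ is $\phi$ times a polynomial whose coefficients are bounded in $n$.
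Hence
\begin{equation}\label{eq:tail}
\big|F_\ew(h)-\one\{h>0\}\big|+|F_\ew'(h)|\le Ae^{-h^2/4},
\end{equation}
where $A$ depends only on $k$ and a bound on $\E|X|^{k+2}$. Define $\Ft_\ew$ from
$\widetilde X$ in the same way, and take $A$ large enough for both.

\begin{definition}\label{def:few}
For $0<\alpha<1$, let $y$ be any solution of $F_\ew(h(y))=1-\alpha$, and set
$f_\ew(\alpha)=\Ft_\ew(\tilde h(y))$.
\end{definition}

A solution exists by \eqref{eq:tail} and continuity, and our bounds hold for every choice of
solution. Since $\tilde h=(h-\mu_n)\sigma/\tilde\sigma$ with
$\mu_n=\sqrt n(\tilde m-m)/\sigma$, this is exactly the approximation analyzed in
\cite{ZDLS20}, where it is called Method~(i).

\subsection{Error Analysis}

\begin{theorem}\label{thm:main}
Let $f_\ew$ be the approximation of degree $k$.
\begin{enumerate}
\item[(a)] There are $C,c>0$, depending only on $P$, $Q$, and $k$, such that
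\[
|f_\ew(\alpha)-f(\alpha)|\le Ce^{-cn}\qquad\text{whenever }Ce^{-cn}<\alpha<1.
\]
\item[(b)] Suppose that
\begin{equation}\label{eq:hyp}
\E|X|^{k+3}\le M,\qquad |\E e^{isX}|\le\rho\quad\text{for all }|s|\ge1/M,
\end{equation}
and that the same holds for $\widetilde X$. There is a constant $C$, depending only on $k$
and $M$, such that for all $n\ge2$ and $0<\alpha<1$,
\[
|f_\ew(\alpha)-f(\alpha)|\le\frac C\alpha\Big(n^{-(k+1)/2}+\rho^n\log n\Big).
\]
\end{enumerate}
\end{theorem}

With $k=2$, part~(a) proves \eqref{eq:claim} for every fixed pair for which $f_\ew$ is
defined. Part~(b) proves it for pairs that change with $n$, provided that $M$ is bounded and
$\rho\le1-2(\log n)/n$. This includes the usual setting in which the expansion is valid,
namely bounded standardized moments and a uniform Cram\'er condition. Some restriction on
$\rho$ is unavoidable, by Proposition~\ref{prop:rr}. The cases $k=0$ and $k>2$ give the CLT
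rate and the higher-order rates mentioned in \cite{ZDLS20}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:jensen} and Markov's inequality, $\P_P(T_n>0)\le\beta^n$ and
$\P_Q(T_n\le0)\le\beta^n$. Hence $0\le f(\alpha)\le\beta^n$ for $\alpha\ge\beta^n$.

Put $\gamma=\min\{-m/\sigma,\tilde m/\tilde\sigma\}>0$, and let $y$ be as in
Definition~\ref{def:few}. If $y\ge0$, then $h(y)\ge\gamma\sqrt n$, and \eqref{eq:tail} forces
$\alpha\le Ae^{-\gamma^2n/4}$. For any larger $\alpha$ we therefore have $y<0$. Then
$\tilde h(y)\le-\gamma\sqrt n$, and \eqref{eq:tail} gives
$|f_\ew(\alpha)|\le Ae^{-\gamma^2n/4}$. Take $C=A+1$ and
$c=\min\{\gamma^2/4,-\log\beta\}$.
\end{proof}

This argument works because both curves collapse to zero. It says nothing when $\mu_n$ stays
bounded, which is the regime that matters for privacy and the reason for part~(b). That
part follows at once from the next two lemmas, the second being applied to both $X$ and
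$\widetilde X$. Write
\[
\Delta=\sup_h|F_n(h)-F_\ew(h)|,\qquad
\widetilde\Delta=\sup_h|\Ft_n(h)-\Ft_\ew(h)|.
\]

\begin{lemma}\label{lem:transfer}
For every $0<\alpha<1$, we have
$|f_\ew(\alpha)-f(\alpha)|\le\widetilde\Delta+\Delta/\alpha$.
\end{lemma}

\begin{proof}
Let $0\le a<b\le1$. If $\E_P\psi\le b$, then the test $(a/b)\psi$ has type I error at most
$a$, and its type II error exceeds that of $\psi$ by at most $1-a/b$. Therefore
$0\le f(a)-f(b)\le(b-a)/b$.

Now take $y$ from Definition~\ref{def:few}, and let $\alpha'=1-F_n(h(y))$ be the true type I
error at this threshold. Then $|\alpha'-\alpha|\le\Delta$, so
$|f(\alpha')-f(\alpha)|\le\Delta/\alpha$. By \eqref{eq:np},
$|f_\ew(\alpha)-f(\alpha')|\le\widetilde\Delta$.
\end{proof}

The analysis in \cite{ZDLS20} starts from the estimates
$\Delta,\widetilde\Delta=O(n^{-3/2})$. Whatever conditions are used to guarantee them,
Lemma~\ref{lem:transfer} alone replaces the rest of that analysis. The next lemma supplies
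the estimates themselves.

\begin{lemma}\label{lem:edgeworth}
Under \eqref{eq:hyp}, we have $\Delta\le C\big(n^{-(k+1)/2}+\rho^n\log n\big)$ for all
$n\ge2$, where $C$ depends only on $k$ and $M$.
\end{lemma}

\subsection{Technical Details}

We now prove Lemma~\ref{lem:edgeworth}. Set $\eta=n^{-(k+1)/2}$, and let $C$ denote constants
that depend only on $k$ and $M$. Since $\E X^2=1$, we have $M\ge1$ and $\E|X|^r\le M$ for
$0\le r\le k+3$. With $\chi(s)=\E e^{isX}$, the Fourier--Stieltjes transforms of $F_n$ and
$F_\ew$ are
\[
\chi_n(t)=\chi(t/\sqrt n)^n,\qquad
\chi_\ew(t)=e^{-t^2/2}\sum_{j=0}^kn^{-j/2}R_j(it).
\]

\paragraph{Expand in $n^{-1/2}$.}
We claim that for all real $t$,
\begin{equation}\label{eq:cf}
|\chi_n(t)-\chi_\ew(t)|\le C\eta\,|t|e^{-t^2/4}+\rho^n\,\one\{|t|>\sqrt n/M\}.
\end{equation}
If $|t|>\sqrt n/M$, this holds because $|\chi_n(t)|\le\rho^n$,
$|\chi_\ew(t)|\le Ce^{-t^2/3}$, and $1\le\eta(M|t|)^{k+1}$.

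For the remaining $t$, note that on the interval $|s|\le1/M$,
\[
|\chi(s)-1|\le\frac{s^2}2\le\frac12,\qquad
|\chi(s)|\le1-\frac{s^2}2+\frac{M|s|^3}6\le e^{-s^2/3}.
\]
By the first bound, $K=\log\chi$ is well defined there, and it has $k+3$ continuous
derivatives bounded by $C$. As $K(0)=K'(0)=0$, we can write $K(s)=s^2g(s)$, where
$g(s)=\int_0^1(1-v)K''(vs)\,\diff v$ has $k+1$ continuous derivatives bounded by $C$. By the
second bound, $\operatorname{Re}g\le-1/3$. Fix $|t|\le\sqrt n/M$ and consider
\[
w(\tau)=\exp\big(t^2g(\tau t)\big),\qquad 0\le\tau\le n^{-1/2},
\]
so that $w(n^{-1/2})=\chi_n(t)$. Since $K^{(r)}(0)=i^r\kappa_r$, as $\tau\to0$ we have
\[
t^2g(\tau t)=-\frac{t^2}2+\sum_{j=1}^k\frac{\kappa_{j+2}(it)^{j+2}}{(j+2)!}\,\tau^j
+O(\tau^{k+1}).
\]
By \eqref{eq:defEW}, $\chi_\ew(t)$ is therefore the degree-$k$ Taylor polynomial of $w$ at
$0$, evaluated at $n^{-1/2}$. The $j$-th derivative of the exponent is
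$t^{j+2}g^{(j)}(\tau t)$, so the chain rule gives
\[
|w^{(k+1)}(\tau)|\le C\big(|t|^{k+3}+|t|^{3k+3}\big)e^{-t^2/3}\le C|t|e^{-t^2/4}.
\]
Taylor's theorem now yields \eqref{eq:cf}.

\paragraph{Average on one side.}
Put $D=F_n-F_\ew$ and $D_\pm(h)=\E D(h\pm\eta\xi)$, where $\xi$ is exponential with mean $1$.
Because $\xi\ge0$, $F_n$ is nondecreasing, and $|F_\ew'|\le A$,
\begin{equation}\label{eq:sandwich}
D_-(h)-A\eta\le D(h)\le D_+(h)+A\eta.
\end{equation}
The function $D$ is bounded, and it is integrable by \eqref{eq:tail} and $\E|X|<\infty$. Its
convolutions $D_\pm$ are thus continuous and integrable. Integration by parts gives
\[
\int e^{ith}D_\pm(h)\,\diff h
=\frac{\chi_n(t)-\chi_\ew(t)}{-it}\cdot\frac1{1\pm i\eta t}\qquad(t\neq0).
\]
By \eqref{eq:cf} the right-hand side is integrable, so Fourier inversion shows that
\[
\begin{aligned}
\sup_h|D_\pm(h)|
&\le C\eta+\rho^n\int_{1/M}^\infty\min\Big\{\frac1t,\frac1{\eta t^2}\Big\}\,\diff t\\
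&=C\eta+\rho^n\Big(1+\log\frac M\eta\Big)\le C(\eta+\rho^n\log n).
\end{aligned}
\]
Together with \eqref{eq:sandwich}, this proves Lemma~\ref{lem:edgeworth} and completes the
proof of Theorem~\ref{thm:main}. \qed

\medskip
The band-limited kernel in Esseen's inequality serves to discard high frequencies. Such a
kernel cannot be one-sided, which is why that inequality takes work to prove. Under a
Cram\'er-type condition the high frequencies are already small, so nothing has to be
discarded and \eqref{eq:sandwich} is enough.

\section{Small Type I Errors}\label{sec:small}

The analysis of \cite{ZDLS20} excludes both ends of the unit interval.
Theorem~\ref{thm:main} already allows $\alpha$ to approach $1$. When the total privacy loss
stays bounded, $\alpha$ may also approach $0$, at the cost of a factor $n^{o(1)}$.

\begin{proposition}
Let $k=2$, and let the pair $(P,Q)$ depend on $n$. Suppose that the hypotheses of
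Theorem~\ref{thm:main}(b) hold with $M$ fixed and $\rho^n\log n=O(n^{-3/2})$, and that
$n\tilde m$ and $n\tilde\sigma^2$ are bounded. Then
\[
\sup_{0<\alpha<1}|f_\ew(\alpha)-f(\alpha)|\le n^{-3/2}e^{O(\sqrt{\log n})}.
\]
\end{proposition}

\begin{proof}
Every test satisfies $\E_Q\psi\le e^u\,\E_P\psi+\P_Q(T_n>u)$ for all $u\in\R$. The first step
in the proof of Lemma~\ref{lem:transfer} thus also gives
$f(a)-f(b)\le e^u(b-a)+\P_Q(T_n>u)$, and the second step then gives
\[
|f_\ew(\alpha)-f(\alpha)|\le\widetilde\Delta+e^u\Delta+\P_Q(T_n>u).
\]
Choose $u$ with $\tilde h(u)=\sqrt{6\log n}$. Then $u=O(\sqrt{\log n})$, and
$\P_Q(T_n>u)\le\widetilde\Delta+An^{-3/2}$ by \eqref{eq:tail}. Now apply
Lemma~\ref{lem:edgeworth}.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $k=2$ and the pair changes with $n$. The proofs are given in
Appendices~\ref{app:check} and~\ref{app:rr}.

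\subsection{The Laplace Mechanism}

The first experiment of \cite{ZDLS20} composes Laplace mechanisms with a shrinking shift.
The log-likelihood ratio puts all but $O(n^{-1/2})$ of its mass on two atoms, so $\rho$
necessarily tends to $1$. It does so slowly enough for Theorem~\ref{thm:main}(b).

\begin{proposition}\label{prop:lap}
Let $P=\mathtt{Lap}(0,1)$ and $Q=\mathtt{Lap}(3/\sqrt n,1)$. There is an absolute constant
$C$ such that $|f_\ew(\alpha)-f(\alpha)|\le Cn^{-3/2}/\alpha$ for all $n\ge2$ and
$0<\alpha<1$.
\end{proposition}

\subsection{Noisy SGD}

The second experiment concerns noisy stochastic gradient descent (SGD) with sampling rate
$p$ and noise scale $1/\theta$. Its privacy guarantee is obtained by symmetrizing the
function $f$ below. The bound is uniform in $p$, so it covers both of the rates
$p=0.5n^{-1/4}$ and $p=0.5n^{-1/2}$ used in \cite{ZDLS20}.

\begin{proposition}\label{prop:sgd}
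Let $P=\N(0,1)$ and $Q=p\N(\theta,1)+(1-p)\N(0,1)$, where $\theta>0$ and $0<p\le1/2$. There
is a constant $C$, depending only on $\theta$, such that
$|f_\ew(\alpha)-f(\alpha)|\le Cn^{-3/2}/\alpha$ for all $n\ge2$ and $0<\alpha<1$.
\end{proposition}

\subsection{Randomized Response}

In the last example, $f$ is symmetric and the variables $X$ and $\widetilde X$ are uniformly
bounded, yet the rate $n^{-3/2}$ fails. For a changing law, the hypothesis of \cite{ZDLS20}
must therefore be understood to include some smoothness as well as light tails.

\begin{proposition}\label{prop:rr}
Let $P$ and $Q$ be the distributions on $\{0,1\}$ with $P(\{1\})=Q(\{0\})=1/(1+e^\eps)$,
where $\eps=n^{-1/2}$. There is $c>0$ such that, for all large $n$,
\[
\sup_{1/4\le\alpha\le3/4}|f_\ew(\alpha)-f(\alpha)|\ge c/n.
\]
\end{proposition}

\begin{thebibliography}{DMNS06}

\bibitem[BDLS20]{BDLS20}
Z.~Bu, J.~Dong, Q.~Long, and W.~J. Su.
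Deep learning with Gaussian differential privacy.
\emph{Harvard Data Science Review}, 2(3), 2020.

\bibitem[BR76]{BR76}
R.~N. Bhattacharya and R.~Ranga Rao.
\emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem[Che52]{Che52}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem[Cra37]{Cra37}
H.~Cram\'er.
\emph{Random Variables and Probability Distributions}. Cambridge University Press, 1937.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, 2006.

\bibitem[DRS22]{DRS22}
J.~Dong, A.~Roth, and W.~J. Su.
Gaussian differential privacy.
\emph{Journal of the Royal Statistical Society, Series B}, 84(1):3--37, 2022.
Numbering follows arXiv:1905.02383.

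\bibitem[Fel71]{Fel71}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem[FL22]{FL22}
X.~Fang and S.-H. Liu.
Edgeworth expansion by Stein's method. arXiv:2211.04174, 2022.

\bibitem[HK22]{HK22}
B.~Hajek and X.~Kang.
Maximum likelihood estimation of optimal receiver operating characteristic curves from
likelihood ratio observations. arXiv:2202.01956, 2022.

\bibitem[MV16]{MV16}
J.~Murtagh and S.~Vadhan.
The complexity of computing the optimal composition of differential privacy.
In \emph{Theory of Cryptography Conference}, 2016.

\bibitem[Ver26]{Ver26}
R.~Vershynin.
Two friendly proofs of the Berry--Esseen theorem. arXiv:2602.06234, 2026.

\bibitem[WGZ+22]{WGZ22}
H.~Wang, S.~Gao, H.~Zhang, M.~Shen, W.~J. Su, and J.~Wu.
Edgeworth accountant: An analytical approach to differential privacy composition.
arXiv:2206.04236, 2022.

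\bibitem[ZDLS20]{ZDLS20}
Q.~Zheng, J.~Dong, Q.~Long, and W.~J. Su.
Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion.
arXiv:2003.04493, 2020.

\end{thebibliography}

\appendix

\section{Checking the Hypotheses}\label{app:check}

Let $Y$ be a positive multiple of $L$, so that standardizing $Y$ gives $X$ under $P$ and
$\widetilde X$ under $Q$. Suppose that under each hypothesis $\E|Y|^5\le B^5$ and
$\var Y\ge v>0$. Suppose also that the law of $Y$ is a mixture giving weight $\lambda$ to the
uniform distribution on an interval of length $\ell$. Then \eqref{eq:hyp} holds for both
variables with
\begin{equation}\label{eq:mixture}
M=(2B)^5v^{-5/2},\qquad
\rho=1-\lambda+\lambda\sup_{u\ge\ell/(2MB)}\frac{|\sin u|}{u}=1-c\lambda,
\end{equation}
where $c>0$ depends only on $B$, $v$, and $\ell$. Indeed, the standard deviation of $Y$ lies
between $\sqrt v$ and $B$, and the characteristic function of the uniform component has
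modulus $|\sin(\ell t/2)|/|\ell t/2|$ at $t$.

\subsection{Proof of Proposition~\ref{prop:lap}}

\begin{proof}
Let $\theta=3/\sqrt n\le3$ and $Y=L/\theta=(|x|-|x-\theta|)/\theta$, which lies in $[-1,1]$.
Under $P$, the variable $Y$ has mass $1/2$ at $-1$, mass $e^{-\theta}/2$ at $1$, and density
at least $\theta e^{-\theta}/4$ in between. If $Y'$ is an independent copy, the two atoms
give $\var Y=\frac12\E(Y-Y')^2\ge e^{-\theta}$. The reflection $x\mapsto\theta-x$ exchanges
$P$ and $Q$ and changes the sign of $Y$, so the same bounds hold under $Q$. Thus
\eqref{eq:mixture} applies with $B=1$, $v=e^{-3}$, $\ell=2$, and $\lambda=\theta e^{-3}/2$.
It gives $\rho^n\le e^{-c'\sqrt n}$ for an absolute constant $c'>0$, and
Theorem~\ref{thm:main}(b) finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sgd}}

\begin{proof}
Let $W=e^{\theta x-\theta^2/2}-1$ and $Y=L/p=p^{-1}\log(1+pW)$. Since $pW\ge-1/2$, we have
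$|Y|\le2|W|$. All moments of $W$ are finite under $\N(0,1)$ and $\N(\theta,1)$, so $B$ can be
chosen independently of $p$.

For $x\in[0,1]$, both $1+W$ and $1+pW$ lie in $[e^{-\theta^2/2},e^\theta]$. On this interval,
the derivative $\diff Y/\diff x=\theta(1+W)/(1+pW)$ therefore lies between two positive
constants that depend only on $\theta$. Moreover, $P$ and $Q$ both have density at least
$\phi(1)/2$ there. Hence the law of $Y$ has a uniform component whose weight $\lambda$ and
length $\ell$ depend only on $\theta$, and we may take $v=\lambda\ell^2/12$. By
\eqref{eq:mixture}, Theorem~\ref{thm:main}(b) applies with $M$ and $\rho<1$ depending only
on $\theta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rr}}\label{app:rr}

\begin{proof}
Here $L=\pm\eps$, $\tilde m=-m=\eps\tanh(\eps/2)$, and
$\sigma=\tilde\sigma=\eps/\cosh(\eps/2)$. Thus $\mu_n=2\sqrt n\sinh(\eps/2)\to1$. The
cumulants $\kappa_3,\kappa_4$ are bounded under both hypotheses, so $F_\ew$ and $\Ft_\ew$
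converge uniformly to $\Phi$, together with their first two derivatives. For large $n$ and
$\alpha\in[1/4,3/4]$, every solution of $F_\ew(h)=1-\alpha$ lies in $(-1,1)$, where
$F_\ew'\ge\phi(1)/2$. The solution is therefore unique. By implicit differentiation,
$f_\ew''$ converges uniformly on $[1/4,3/4]$ to the second derivative of
$\Phi(\Phi^{-1}(1-\alpha)-1)$. This derivative equals $e^{z-1/2}/\phi(z)$ with
$z=\Phi^{-1}(1-\alpha)$. Hence there is $c_0>0$ such that $f_\ew''\ge c_0$ on $[1/4,3/4]$
for large $n$.

On the other hand, randomizing the optimal test $\psi_y$ on $\{T_n=y\}$ shows that $f$ is
affine between consecutive values of $\P_P(T_n>y)$. Since $\var_PT_n\le1$, Chebyshev's
inequality shows that such a value lies in $[1/4,3/4]$ only if $|y-nm|\le2$. The atoms of
$T_n$ are $2/\sqrt n$ apart, so there are $O(\sqrt n)$ such values. Consequently, $f$ is
affine on some interval $[a-d,a+d]\subseteq[1/4,3/4]$ with $d\ge c_1/\sqrt n$, where $c_1>0$
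is an absolute constant. For $r=f_\ew-f$ we obtain
\[
4\sup_{[1/4,3/4]}|r|\ \ge\ r(a-d)-2r(a)+r(a+d)\ \ge\ c_0d^2\ \ge\ \frac{c_0c_1^2}{n}.
\qedhere
\]
\end{proof}

\end{document}
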